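\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\1}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title{Optimal one-sided deviation rates for monotone convex functions under product measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be a law on the line with a finite moment of order greater than two. We determine the best dimension-free lower tail bound for nondecreasing convex functions under $\mu^{\otimes n}$, up to constants in the exponent which depend on $\mu$. The rate is given by an explicit one-dimensional formula. Deviations are measured in units of the upper semideviation; whenever the decay is faster than polynomial, the standard deviation gives the same rate. Under a tail condition which holds for all compactly supported and all log-concave laws, the result covers all convex functions. It follows that, for $0<a<2$, a bound $e^{-ct^a}$ at the scale of the standard deviation holds for all nondecreasing convex functions as soon as it holds for the maximum of the coordinates. This principle fails for $a=2$.
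\end{abstract}

\section{Introduction}

We start from the Gaussian case (cf. \cite{Led,Chatt}). If $\gamma_n$ is the standard Gaussian measure on $\R^n$, a Lipschitz function satisfies
\[
\gamma_n\big(|f-\E f|\geq t\|f\|_{\rm Lip}\big)\leq 2e^{-t^2/2},\quad t\geq 0.
\]
The Lipschitz constant may be far larger than the actual fluctuations. For $f(x)=\max_i x_i$ it equals $1$, while the standard deviation $\sd(f)$ is of order $1/\sqrt{\log n}$. This is the basic instance of superconcentration. Paouris and Valettas \cite{PV} discovered that the lower tail of a convex function always sees the correct scale.

\begin{thm}[Paouris, Valettas]\label{thm.pv}
There is $c>0$ such that every nonconstant convex $f\in L^2(\gamma_n)$ satisfies
\[
\gamma_n\big(f\leq \E f-t\sd(f)\big)\leq e^{-ct^2},\quad t>1.
\]
\end{thm}

\begin{rem}
The proof uses Ehrhard's inequality. Sharp forms are due to Valettas \cite{Val} and Chen \cite{Chen}. For nondecreasing convex functions, the result passes to convex images of Gaussian vectors, such as $\chi^2$ laws \cite{PV,Val,GMRS}. For log-concave measures it holds with $e^{-ct}$ in place of $e^{-ct^2}$ \cite{PV2}. See \cite{HTW} for recent work based on another Ehrhard-type inequality. These arguments all require a concavity property of the measure.

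Tanguy \cite{Tan} took a different route, through semigroups and Harris's inequality. He treated a class of hypercontractive product measures, and monotone functions with nonnegative second partial derivatives. Outside the Gaussian case his scale is an Orlicz norm of the gradient, and he pointed to the variance as the scale one would like to have for every measure.
\end{rem}

Our purpose is to find what becomes of Theorem \ref{thm.pv} for a general power $\mu^n=\mu^{\otimes n}$. For Lipschitz functions, dimension-free concentration is governed by transportation and Poincar\'e inequalities \cite{Goz,GRS}. Here the answer is of another kind: it depends on how $\mu$ approaches the ends of its support, and no smoothness or concavity is involved.

Let us describe the setting. Throughout, $X$ has law $\mu$, which is not a Dirac mass, and
\begin{equation}\label{M}
\E|X|^p<\infty\quad\text{for some }p>2. \tag{M}
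\end{equation}
For functions which are not monotone we also assume that, for some $K>1$ and all large $x$,
\begin{equation}\label{R}
\p(X>Kx)\leq \p(X>x)^2,\qquad \p(X<-Kx)\leq \p(X<-x)^2. \tag{R}
\end{equation}
This holds for compactly supported laws, log-concave laws and Weibull-type tails. It is invariant under affine maps, up to the value of $K$.

If $f\in L^2(\mu^n)$ has median $M_f$, its upper semideviation is
\[
s(f)=\|(f-M_f)_+\|_{L^2(\mu^n)}.
\]
Recall that $|M_f-\E f|\leq\sd(f)$, so that $s(f)\leq\sqrt2\,\sd(f)$. The best dimension-free lower tail bound is
\[
\alpha^+(t)=\sup\ \mu^n\big(f<M_f-t\,s(f)\big),
\]
where the supremum runs over all $n$, all convex, coordinatewise nondecreasing $f:\R^n\to\R$ in $L^2(\mu^n)$, and all their medians. We write $\alpha(t)$ when monotonicity is dropped.

The one-dimensional quantities that we need are
\[
\sigma(x)^2=\E\big[(X-x)^2\,\big|\,X\geq x\big],\qquad \Lambda(y)=-\log\p(X\leq y),
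\]
and
\begin{equation}\label{eq.rate}
I^+(t)=\inf_{y}\frac{\Lambda(y)}{\beta_t(y)},\qquad\text{where}\quad
\beta_t(y)=\E\min\Big\{1,\frac{(X-y)_+^2}{t^2\sigma(X)^2}\Big\}.
\end{equation}
The infimum is over those $y$ with $0<\p(X\leq y)<1$, and the minimum equals $1$ where $\sigma(X)=0$. Let $I^-$ be the same function for the law of $-X$, and let $I=\min(I^+,I^-)$. Our main result is the following.

\begin{thm}\label{thm.main}
Assume \eqref{M}. There are $c=c(\mu)>0$ and a numerical constant $C$ such that
\[
e^{-CI^+(t)}\leq\alpha^+(t)\leq e^{-cI^+(t)},\quad t\geq1.
\]
If \eqref{R} also holds, then
\[
e^{-CI(t)}\leq\alpha(t)\leq e^{-cI(t)},\quad t\geq1.
\]
\end{thm}

To return to the normalization of Theorem \ref{thm.pv}, define $\widetilde\alpha^+(t)$ and $\widetilde\alpha(t)$ as the suprema of
\[
\mu^n\big(f\leq \E f-t\sd(f)\big)
\]
over the same two classes of functions, with $\sd(f)>0$.

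\begin{cor}\label{cor.var}
Assume \eqref{M}. Then $\widetilde\alpha^+(t)\leq e^{-cI^+(t)}$ for $t\geq1$. The function $\widetilde\alpha^+$ decays faster than every power of $t$ if and only if $I^+(t)/\log t\to\infty$, and in that case
\[
e^{-CI^+(t)}\leq\widetilde\alpha^+(t)\leq e^{-cI^+(t)},\quad t\geq1,
\]
with $c,C>0$ depending on $\mu$. Under \eqref{R}, the same statements hold for $\widetilde\alpha$ and $I$.
\end{cor}

For every power rate below the Gaussian one, the basic example of superconcentration turns out to be extremal.

\begin{thm}\label{thm.max}
Assume \eqref{M} and let $0<a<2$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is $c>0$ such that, for all $n$ and all nondecreasing convex $f\in L^2(\mu^n)$ with $\sd(f)>0$,
\begin{equation}\label{eq.power}
\mu^n\big(f\leq \E f-t\sd(f)\big)\leq e^{-ct^a},\quad t\geq1.
\end{equation}
\item[(ii)] There is $c>0$ such that \eqref{eq.power} holds for $f(x)=\max_{i\leq n}x_i$ and all $n$.
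\item[(iii)] There is $C>0$ such that, whenever $y<x$, $\p(X\leq y)>0$ and $\p(X\geq x)>0$,
\[
x-y\leq C\sigma(x)\Big(\frac{\Lambda(y)}{\p(X\geq x)}\Big)^{1/a}.
\]
\end{enumerate}
Under \eqref{R}, a bound \eqref{eq.power} holds for all convex functions if and only if one holds for $\max_{i\leq n}x_i$ and $\max_{i\leq n}(-x_i)$, $n\geq1$.
\end{thm}

The rate \eqref{eq.rate} is easy to evaluate. Call two measures \emph{comparable} if each is at most a constant multiple of the other. We write $\asymp$ for equality up to factors depending only on the measures involved, for $t\geq1$.

\begin{cor}\label{cor.ex}
\begin{enumerate}
\item Comparable laws have rates $I^+$ of the same order, and likewise for $I$.
\item If $\mu$ is comparable to a log-concave law, then $\widetilde\alpha(t)\leq e^{-ct}$ for $t\geq1$, with $c=c(\mu)>0$.
\item If $\mu$ is comparable to $x^{a-1}(1-x)^{b-1}dx$ on $[0,1]$, with $a,b>0$, and $m=\min(a,b)$, then
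\[
-\log\widetilde\alpha(t)\asymp
\begin{cases}
t^m&\text{if }m<2,\\
t^2/\log(1+t)&\text{if }m=2,\\
t^2&\text{if }m>2.
\end{cases}
\]
The same holds for $\widetilde\alpha^+$ with $m=b$.
\item For a geometric law $I^+(t)\asymp t^2$. For a Poisson law $I^+$ is bounded.
\end{enumerate}
\end{cor}

\begin{rem}
\begin{enumerate}
\item Let the entries of a random matrix be i.i.d., with any measurable density bounded above and below on an interval. By the second item, every norm of the matrix has an exponential lower tail at the scale of its standard deviation, uniformly in the size. The same goes for last passage times and spin glass free energies with such weights. We are not aware of a published dimension-free bound at this scale, beyond those of Chebyshev type, for convex functions under such densities.
\item Theorem \ref{thm.max} is false for $a=2$. For the density $2(1-x)$ on $[0,1]$, we have $\mu^n(\max_ix_i\leq1-v)=(1-v^2)^n$. The standard deviation of the maximum is of order $n^{-1/2}$, so (ii) holds with $a=2$. Yet the optimal rate is $t^2/\log(1+t)$.
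\item Hypercontractivity does not decide the rate for convex functions. The uniform law satisfies a logarithmic Sobolev inequality and has rate $t$. The geometric law is not even sub-Gaussian, and has rate $t^2$ for nondecreasing functions. Note that the class of functions in \cite{Tan} neither contains nor is contained in ours.
\end{enumerate}
\end{rem}

Here is the idea of the proof. We couple a typical point with a point where $f$ is small, one coordinate at a time. Near $x$, the variance of a convex function controls its slope over a distance of order $\sigma(x)$. When the entropy of the coupling is small compared with $I^+(t)$, the moves which are too long at this scale are unlikely to occur at all. The remaining moves cannot lower $f$ by $t\,s(f)$.

Section \ref{2} collects the tools. The upper bounds of Theorem \ref{thm.main} are proved in Section \ref{3} and the lower bounds in Section \ref{4}. Section \ref{5} deals with the variance and the maximum, and Section \ref{6} with the examples. Unless stated otherwise, $c,C>0$ depend only on $\mu$ and may change from line to line.

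\section{Tools}\label{2}

\subsection{Quantiles and local scale}

Since $\beta_t(y)\leq\p(X>y)\leq\Lambda(y)$, we have $I^+\geq1$. Also $I^+(t)$ is nondecreasing and $I^+(t)/t^2$ is nonincreasing. Hence
\begin{equation}\label{eq.doubling}
I^+(t)\leq I^+(\lambda t)\leq\lambda^2I^+(t),\qquad I^+(t)\leq Ct^2\qquad(\lambda,t\geq1).
\end{equation}
Because $\alpha^+\leq\alpha\leq1/2$, the upper bounds in Theorem \ref{thm.main} are trivial as long as the rate is below a constant. If the support of $\mu$ has a largest point and this point is an atom, then $\sigma$ vanishes there and $I^+$ is bounded. \emph{In Sections \ref{2} and \ref{3} we therefore assume that there is no such atom.} In particular the support is infinite.

For $0<u<1$ let $q(u)=\inf\{x:\p(X>x)\leq u\}$. This function is nonincreasing and
\[
\p(X>q(u))\leq u\leq\p(X\geq q(u)).
\]
We realize $X$ as $q(U)$, with $U$ uniform on $(0,1)$. Put
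\[
\Pi(x)=\E(X-x)_+^2,\qquad r(u)^2=\frac{\Pi(q(u))}u=\frac1u\int_0^u\big(q(v)-q(u)\big)^2dv.
\]
Then $r(u)>0$ and $r(u)\geq\sigma(q(u))$. So for every $y$,
\begin{equation}\label{eq.def}
\E\min\Big\{1,\frac{(X-y)_+^2}{t^2r(U)^2}\Big\}\leq\frac{\Lambda(y)}{I^+(t)}.
\end{equation}
By Minkowski's inequality,
\begin{equation}\label{eq.mink}
\sqrt{\Pi(q(u))}\leq\sqrt{\Pi(q(u)+\delta)}+\delta\sqrt u,\quad\delta\geq0.
\end{equation}
After an increasing affine change of variable, we assume that $q(1/8)=0$ and $\Pi(0)=1$.

\subsection{Slopes of a convex function}

Define $z_j$ by $\Pi(z_j)=4^{-j}$ for $j\geq1$, and set $z_0=-\infty$. For a nonnegative random variable $\theta=\theta(U)$, let
\[
N(\theta)^2=\sum_{j\geq0}4^j\,\big(\E[\theta\1_{\{X\geq z_j\}}]\big)^2.
\]
The functional $N$ is subadditive. If $\theta$ vanishes on $\{U\leq1/8\}$, then $N(\theta)=\E\theta$, since $z_1>0$. If $\theta$ vanishes on $\{U>1/8\}$, expand the squares and use $\sum_{j:z_j\leq x}4^j\leq4/(3\Pi(x))$ for $x\geq0$. This gives
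\begin{equation}\label{eq.N}
N(\theta)^2\leq\frac83\int_0^{1/8}\frac{\theta(u)}{\Pi(q(u))}\int_0^u\theta(u')\,du'\,du.
\end{equation}

For a convex $g:\R\to[0,\infty]$ in $L^2(\mu)$, introduce the slope
\[
\Delta g=\frac{\big(g(X+r(U)/2)-g(X)\big)_+}{r(U)/2}.
\]
By convexity,
\begin{equation}\label{eq.chord}
g(X+\delta)\leq g(X)+\delta\,\Delta g\quad\text{for }0\leq\delta\leq r(U)/2.
\end{equation}
The next lemma is a converse Poincar\'e inequality in the spirit of \cite{BH}. The form of $N$ comes from duality on the cone of monotone functions (cf. \cite{Saw}).

\begin{lem}\label{lem.slope}
For such $g$ and $\theta$, we have $\E[\theta\,\Delta g]\leq C\sd(g)N(\theta)$.
\end{lem}

\begin{proof}
Fix four disjoint compact intervals of positive measure. They contain points $x_1<\dots<x_4$, one in each, with $|g(x_i)-\E g|\leq C\sd(g)$. Outside $(x_1,x_2)$, $g$ lies above the secant line at $x_1,x_2$. Inside, it lies above the secant line at $x_3,x_4$. Thus
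\begin{equation}\label{eq.below}
g(x)\geq\E g-C\sd(g)(1+|x|),\quad x\in\R.
\end{equation}
The points $z_j$, $j\geq1$, are interior to the convex hull of the support, and $g$ is finite on this interior. Let $g'$ be the right derivative, $d_j=g'(z_j)_+$ for $j\geq1$, and $d_0=0$. Set $G=0$ to the left of $z_1$ and, from $z_1$ up to the end of the support,
\[
G(x)=\int_{z_1}^xg'(z)_+dz=g(x)-\min_{[z_1,x]}g.
\]
By \eqref{eq.below}, $\E G(X)^2\leq C\sd(g)^2$. On the other hand $G(x)\geq\sum_{j\geq1}(d_j-d_{j-1})(x-z_j)_+$, and so $G(x)^2\geq\sum_{j\geq1}(d_j^2-d_{j-1}^2)(x-z_j)_+^2$. Taking expectations,
\[
\frac34\sum_{j\geq1}4^{-j}d_j^2\leq C\sd(g)^2.
\]
If $z_j\leq X<z_{j+1}$, then \eqref{eq.mink} gives $\Pi(X+r(U)/2)\geq\Pi(X)/4>4^{-j-2}$. Hence $X+r(U)/2<z_{j+2}$ and $\Delta g\leq d_{j+2}$. It follows that $\E[\theta\Delta g]\leq\sum_{j\geq0}d_{j+2}\E[\theta\1_{\{X\geq z_j\}}]$. The Cauchy--Schwarz inequality concludes.
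\end{proof}

\subsection{The Knothe--Rosenblatt coupling}\label{coupling}

We use the transform of \cite{Ros} together with the chain rule for entropy, as in the transportation method of Marton and Talagrand \cite{Mar,Tal}.

Let $A\subset\R^n$ be a Borel set with $\mu^n(A)=e^{-H}>0$. Let $(V_1,\dots,V_n)$ be uniform on the set of $v\in(0,1)^n$ such that $(q(v_1),\dots,q(v_n))\in A$. Denote by $\mathcal G_i$ the $\sigma$-field generated by $V_1,\dots,V_i$, and by $h_i$ the conditional density of $V_i$ given $\mathcal G_{i-1}$. Put
\[
U_i=\int_0^{V_i}h_i,\quad X_i=q(U_i),\quad Y_i=q(V_i),\quad H_i=\int_0^1h_i\log h_i.
\]
Each $U_i$ is uniform, $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. Therefore $\mathbf X=(X_i)$ has law $\mu^n$, and $(X_{i+1},\dots,X_n)$ is independent of $\mathcal G_i$. Moreover
\begin{equation}\label{eq.chain}
\mathbf Y=(Y_i)\in A,\qquad\sum_{i=1}^n\E H_i=H.
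\end{equation}

\section{Study of the lower tail: upper bounds in Theorem \ref{thm.main}}\label{3}

\subsection{One step of the coupling}

In this subsection $V$ has density $h$ on $(0,1)$, with $H=\int h\log h<\infty$, and
\[
U=\int_0^Vh,\qquad X=q(U),\qquad Y=q(V).
\]
Almost surely $V=T(U)$, where $T$ is the increasing quantile function of $V$.

\begin{prop}\label{prop.step}
Let $t\geq1$ satisfy $I^+(t)\geq128$. There is a Borel set $B\subset(0,1)^2$, not depending on $h$, such that, with $\theta=(X-Y)_+\1_{\{(U,V)\notin B\}}$,
\begin{equation}\label{eq.step}
\p\big((U,V)\in B\big)\leq\frac{CH}{I^+(t)},\qquad
\E[\theta\,\Delta g]\leq Ct\sd(g)\sqrt{\frac H{I^+(t)}}
\end{equation}
for every convex $g:\R\to[0,\infty]$ in $L^2(\mu)$. If \eqref{R} holds and $t\geq t_0(\mu)$, then also $\theta\leq t\,r(U)$.
\end{prop}

\begin{proof}
Write $J=I^+(t)$, and recall that $J\leq Ct^2$. By Lemma \ref{lem.slope}, the second bound in \eqref{eq.step} follows from $N(\theta)^2\leq Ct^2H/J$.

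Fix $0<\varepsilon\leq1$ with $2+2\varepsilon<p$, and write $\bar U=1-U$, $\bar V=1-V$. The event $\{V>U\}$ contains $\{X>Y\}$. We split it into
\begin{align*}
R_1&=\{U\leq\tfrac18,\ U<V\leq4U\},& R_2&=\{U\leq\tfrac18,\ V>4U\},\\
R_3&=\{U>\tfrac18,\ \tfrac14\bar U^{1+\varepsilon}\leq\bar V<\bar U\},& R_4&=\{U>\tfrac18,\ \bar V<\tfrac14\bar U^{1+\varepsilon}\}.
\end{align*}
The set $B$ is defined by
\[
\{(U,V)\in B\}=\big(R_2\cap\{X-Y>t\,r(U)\}\big)\cup\big(R_4\cap\{X-Y>t\}\big).
\]
Let $\theta_m=\theta\1_{R_m}$. We bound each $N(\theta_m)$ separately.

For $k\geq1$ put $q_k=q(2^{-k})$ and $\eta_k=2^k\int_0^{2^{-k}}(1-h)_+$. Note that $\Lambda(q_k)\leq2^{1-k}$. Hardy's inequality and the bound $h\log h-h+1\geq(1-h)_+^2/2$ give
\begin{equation}\label{eq.hardy}
\sum_{k\geq1}2^{-k}\eta_k^2\leq16\int_0^1(1-h)_+^2\leq32H.
\end{equation}

\medskip
\noindent\emph{Step 1: the region $R_1$.} For $k\geq3$ let
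\[
L_k=q_{k+1}-q_{k-2},\qquad\omega_k=2^{-k}L_k^2,\qquad P_k=\sum_{l\geq k}\omega_l.
\]
Apply \eqref{eq.def} with $y=q_{k-2}$ and keep only the event $2^{-k-2}<U\leq2^{-k-1}$. There $X-y\geq L_k$ and $r(U)^2\leq2^{k+2}\Pi(q_{k+1})$. We get $\min\{1,\omega_k/(4t^2\Pi(q_{k+1}))\}\leq32/J<1$, that is,
\begin{equation}\label{eq.reg}
\omega_k\leq\frac{128\,t^2}J\,\Pi(q_{k+1}).
\end{equation}
On $R_1\cap\{2^{-k-1}<U\leq2^{-k}\}$ we have $q_{k-2}\leq Y\leq X\leq q_{k+1}$ and $r(U)^2\geq2^k\Pi(q_{k+1})$. So \eqref{eq.reg} shows that $\theta_1\leq t\,r(U)$.

Next, $(X-q_{k-2})_+^2\geq\sum_{i\geq k-2}(q_{i+1}-q_i)^2\1_{\{U\leq2^{-i-1}\}}$, whence $P_k\leq C\Pi(q_{k-2})$. By \eqref{eq.mink} and \eqref{eq.reg},
\begin{equation}\label{eq.Pk}
P_k\leq C\big(\Pi(q_{k+1})+\omega_k\big)\leq\frac{Ct^2}J\,\Pi(q_{k+1}).
\end{equation}
If $z\geq q_{k-2}$, then $w=\p(X>z)\leq2^{2-k}$ and
\[
\p(Y\leq z<X)=\p(U<w\leq V)=\Big(w-\int_0^wh\Big)_+\leq2^{2-k}\eta_{k-2}.
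\]
Integrating over $z\in[q_{k-2},q_{k+1}]$, we obtain
\[
a_k:=\E\big[\theta_1\1_{\{2^{-k-1}<U\leq2^{-k}\}}\big]\leq2^{2-k}\eta_{k-2}L_k.
\]
Discard the indices with $\omega_k=0$, for which $a_k=0$. We use the weighted Hardy inequality, which is a case of Doob's $L^2$ maximal inequality:
\[
\sum_k\omega_k\Big(\frac1{P_k}\sum_{l\geq k}a_l\Big)^2\leq4\sum_k\frac{a_k^2}{\omega_k}.
\]
With \eqref{eq.N}, \eqref{eq.Pk}, Cauchy--Schwarz and \eqref{eq.hardy}, it yields
\[
N(\theta_1)^2\leq\frac{Ct^2}J\sum_k\frac{a_k}{P_k}\sum_{l\geq k}a_l
\leq\frac{Ct^2}J\sum_k\frac{a_k^2}{\omega_k}\leq\frac{Ct^2H}J.
\]

\medskip
\noindent\emph{Step 2: the region $R_2$.} Let $E_k=R_2\cap\{2^{-k-1}<V\leq2^{-k}\}$, and let $\mathcal K$ be the set of $k\geq0$ with $\p(E_k)>0$. On $E_k$ we have $\int_0^{2^{-k-1}}h\leq U<2^{-k-2}$. So $\eta_{k+1}\geq1/2$ for $k\in\mathcal K$, and \eqref{eq.hardy} gives
\begin{equation}\label{eq.K}
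\p(R_2)\leq\sum_{k\in\mathcal K}2^{-k}\leq CH.
\end{equation}
For $k\geq1$ we have $Y\geq q_k$ on $E_k$, and $\Lambda(q_k)\leq2^{1-k}$.

Suppose that $0\in\mathcal K$, so that $H\geq c$ by \eqref{eq.K}. On $E_0$ we have $Y\geq q(v_0)$, where $v_0=T(1/8)$. Since $\p(V>v_0)=7/8$, the entropy inequality gives $\frac78\log\frac1{1-v_0}\leq H+\log2$. Thus $\Lambda(q(v_0))\leq CH$.

Apply \eqref{eq.def} on each $E_k$ and sum over $k\in\mathcal K$:
\begin{equation}\label{eq.R2}
\E\Big[\min\Big\{1,\frac{(X-Y)^2}{t^2r(U)^2}\Big\}\1_{R_2}\Big]\leq\frac{CH}J.
\end{equation}
This bounds the probability of the first part of $B$. It also shows that $\E[\theta_2^2/r(U)^2]\leq Ct^2H/J$.

If $\theta_2(u)>0$ and $u'\leq u$, monotonicity of $T$ gives $\theta_2(u')\leq\theta_2(u)+q(u')-q(u)$. Hence $\int_0^u\theta_2\leq u(\theta_2(u)+r(u))$. By \eqref{eq.N}, \eqref{eq.K} and \eqref{eq.R2},
\[
N(\theta_2)^2\leq\frac83\,\E\Big[\frac{\theta_2^2}{r(U)^2}+\frac{\theta_2}{r(U)}\Big]
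\leq C\,\E\Big[\frac{\theta_2^2}{r(U)^2}\Big]+C\p(R_2)\leq\frac{Ct^2H}J.
\]

\medskip
\noindent\emph{Step 3: the region $R_3$.} Here $X\leq0$. Fix $z<0$ and let $F=\p(X\leq z)$, so that $\{Y\leq z<X\}=\{\bar V\leq F<\bar U\}$. Since $\int(\sqrt h-1)^2\leq H$, we have $\p(\bar V\leq F)^{1/2}\leq\sqrt F+\sqrt H$. Consequently
\[
\p(Y\leq z<X)=\big(\p(\bar V\leq F)-F\big)_+\leq2\sqrt{FH}+H.
\]
On $R_3$, this event also forces $\bar U\leq(4F)^{1/(1+\varepsilon)}$. Using $\min(H,b)\leq\sqrt{Hb}$, we get
\[
\p\big(R_3\cap\{Y\leq z<X\}\big)\leq4F^{1/(2+2\varepsilon)}\sqrt H.
\]
By \eqref{M}, the right-hand side is integrable over $z<0$. So $N(\theta_3)=\E\theta_3\leq C\sqrt H$.

\medskip
\noindent\emph{Step 4: the region $R_4$.} Let $h^*(v)=(1-v)^{-1}\int_v^1h$. If $h^*(v)>\lambda\geq4$, then $(\lambda-2)(1-v)\leq\int(h-2)_+\leq CH$. So $\{h^*>\lambda\}$ has measure at most $CH/\lambda$, and $\int_{\{h^*>4\}}\sqrt{h^*}\leq CH$. Young's inequality
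\[
\tfrac12h\log h^*\leq(h\log h-h+1)+\sqrt{h^*}
\]
then gives $\int_{\{h^*>4\}}h\log h^*\leq CH$. On $R_4$, the ratio $h^*(V)=\bar U/\bar V$ exceeds both $4$ and $\bar V^{-\varepsilon/(1+\varepsilon)}$. Therefore
\begin{equation}\label{eq.R4}
\E[\Lambda(Y)\1_{R_4}]\leq\E\big[\log(1/\bar V)\1_{R_4}\big]\leq CH.
\end{equation}
On $\{1/16<U\leq1/8\}$ we have $X\geq0$ and $r(U)\leq4$. So \eqref{eq.def} implies $\min\{1,y^2/t^2\}\leq2^8\Lambda(y)/J$ for $y\leq0$. On $R_4$ we have $Y\leq X\leq0$, and \eqref{eq.R4} yields
\[
\E\big[\min\{1,(X-Y)^2/t^2\}\1_{R_4}\big]\leq CH/J.
\]
This bounds the probability of the second part of $B$. It also gives $N(\theta_4)^2\leq\E\theta_4^2\leq Ct^2H/J$. The proof of \eqref{eq.step} is complete.

\medskip
\noindent\emph{Step 5: the length of the moves.} We already know that $\theta\leq t\,r(U)$ on $R_1\cup R_2$. If $U>1/8$, then $r(U)^2\geq\Pi(X)\geq1+X^2/8$. This settles $R_4$.

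Suppose that \eqref{R} holds for $x\geq x_0>0$. On $R_3$ put $x=\max(x_0,-X)$. Then $\mu(-\infty,-x)\leq\bar U\leq7/8$, and four applications of \eqref{R} give
\[
\mu(-\infty,-K^4x)\leq\bar U^{16}<\tfrac14\bar U^2\leq\bar V\leq\mu(-\infty,Y].
\]
Hence $Y\geq-K^4x$ and $\theta_3\leq Cr(U)$. This is at most $t\,r(U)$ for $t\geq t_0(\mu)$.
\end{proof}

The statement of Proposition \ref{prop.step} is invariant under increasing affine maps, so the normalization of $\mu$ plays no further role.

\subsection{Nondecreasing functions}

Let $f$ be convex and nondecreasing. Put $M=M_f$, $s=s(f)$ and $\psi=(f-M)_+$. We may assume that $I^+(t)\geq128$ and that $A=\{f<M-ts\}$ has measure $e^{-H}>0$. Take the coupling of Section \ref{coupling}, and let $\theta_i=(X_i-Y_i)_+\1_{\{(U_i,V_i)\notin B\}}$.

Choose a measurable subgradient $\xi$ of $f$. Its coordinates are nonnegative, and $\zeta=\xi\1_{\{f\geq M\}}$ is a subgradient of $\psi$. The function
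\[
g_i(x)=\int\psi(X_1,\dots,X_{i-1},x,z)\,d\mu^{n-i}(z)
\]
is convex and almost surely in $L^2(\mu)$. Orthogonality of martingale increments gives $\sum_i\E\sd(g_i)^2=\sd(\psi)^2\leq s^2$.

Bound $\zeta_i(\mathbf X)$ by the difference quotient of $\psi$ in the $i$-th direction, with step $r(U_i)/2$. This gives $\E[\zeta_i(\mathbf X)\mid\mathcal G_i]\leq\Delta g_i$, where the slope is evaluated at $U_i$. Apply Proposition \ref{prop.step} conditionally on $\mathcal G_{i-1}$, then Cauchy--Schwarz and \eqref{eq.chain}:
\begin{equation}\label{eq.grad}
\E\sum_i\zeta_i(\mathbf X)\theta_i\leq Ct\sum_i\E\Big[\sd(g_i)\sqrt{H_i/I^+(t)}\Big]\leq Cts\sqrt{H/I^+(t)}.
\end{equation}

With probability at least $1/2-CH/I^+(t)$, we have $f(\mathbf X)\geq M$ and no pair $(U_i,V_i)$ lies in $B$. On this event,
\[
ts<f(\mathbf X)-f(\mathbf Y)\leq\sum_i\zeta_i(\mathbf X)(X_i-Y_i)\leq\sum_i\zeta_i(\mathbf X)\theta_i.
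\]
The last sum is always nonnegative. If $H\leq cI^+(t)$ with $c$ small, its expectation is therefore strictly greater than $ts/4$, while \eqref{eq.grad} bounds it by $ts/4$. Thus $H>cI^+(t)$, which proves $\alpha^+(t)\leq e^{-cI^+(t)}$.

\subsection{General convex functions}

Without monotonicity the sum above has no sign, and its expectation says nothing about a particular event. We replace the gradient by an actual extrapolation of the segment from $\mathbf Y$ to $\mathbf X$.

Assume \eqref{R}. We may suppose that $I(t)$ exceeds a large constant. Then neither end of the support is an atom, and $t\geq t_0$ by \eqref{eq.doubling}. So Proposition \ref{prop.step} applies in full to $\mu$. It also applies to the law of $-X$, with $(1-U,1-V)$ in place of $(U,V)$.

Let $f$ be convex, with $M,s,\psi$ as before. Suppose that $A=\{f<M-28ts\}$ has measure $e^{-H}>0$, and take the corresponding coupling. Call the index $i$ \emph{exceptional} if it falls in the set $B$ of one of the two applications of the proposition. Put
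\[
W_i=X_i+\frac{X_i-Y_i}{2t}\,\1_{\{i\text{ is not exceptional}\}}.
\]
The last assertion of Proposition \ref{prop.step} allows us to use \eqref{eq.chord} and its reflected version. With \eqref{eq.step} and $\chi_i^2=CH_i/I(t)$, we find that
\begin{equation}\label{eq.super}
\E[g(W_i)\mid\mathcal G_{i-1}]\leq\int g\,d\mu+\chi_i\sd(g)\leq e^{\chi_i^2/2}\|g\|_{L^2(\mu)}
\end{equation}
for every convex $g:\R\to[0,\infty]$ in $L^2(\mu)$, which may depend on $\mathcal G_{i-1}$.

Since $\psi$ is convex and nonnegative, the functions
\[
\psi_i(x_1,\dots,x_i)=\|\psi(x_1,\dots,x_i,\cdot)\|_{L^2(\mu^{n-i})}
\]
are convex, with $\psi_0=s$ and $\psi_n=\psi$. Apply \eqref{eq.super} successively to $g=\psi_i(W_1,\dots,W_{i-1},\cdot)$, whose norm is $\psi_{i-1}(W_1,\dots,W_{i-1})$. By induction these norms are almost surely finite, and
\[
Z_i=\psi_i(W_1,\dots,W_i)\exp\Big(-\frac12\sum_{j\leq i}\chi_j^2\Big)
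\]
is a nonnegative supermartingale with $Z_0=s$.

Suppose that $H\leq cI(t)$ with $c$ small. By Markov's inequality, \eqref{eq.chain} and \eqref{eq.step}, each of the following fails with probability at most $1/8$:
\[
Z_n\leq8s,\qquad\sum_i\chi_i^2\leq1,\qquad\text{no index is exceptional}.
\]
When all three hold, $f(\mathbf W)-M\leq8\sqrt e\,s\leq14s$ and $(2t+1)\mathbf X=2t\mathbf W+\mathbf Y$. By convexity,
\[
(2t+1)\big(f(\mathbf X)-M\big)\leq28ts+f(\mathbf Y)-M<0.
\]
So $\mu^n(f<M)\geq5/8$, which is impossible for a median. Hence $\alpha(28t)\leq e^{-cI(t)}$, and \eqref{eq.doubling} gives the stated bound. \qed

\section{Optimality: lower bounds in Theorem \ref{thm.main}}\label{4}

In this section atoms are allowed and all constants are numerical. By reflection, it suffices to treat $\alpha^+$. Fix $t\geq1$ and an admissible $y$ in \eqref{eq.rate}, and translate so that $y=0$. With $\Lambda=\Lambda(0)$ and $\beta=\beta_t(0)$, we must show that
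\begin{equation}\label{eq.goal}
\alpha^+(t)\geq e^{-C\Lambda/\beta}.
\end{equation}
The central limit theorem for $f=\sum_ix_i$ gives $\alpha^+(t)\geq e^{-Ct^2}$. So we may assume that $t^2\beta\geq2\Lambda$.

\medskip
\noindent\emph{A function of one variable.} Let $S(z)=\p(X\geq z)$, and set
\[
v(z)=\min\{t,z/\sigma(z)\}\quad\text{if }z>0,\ S(z)>0\text{ and }\sigma(z)\leq z,
\]
with $v(z)=0$ otherwise. Then $t^2\beta\leq\E v(X)^2+\p(X>0)$, so $\E v(X)^2\geq t^2\beta/2$. Replace $v$ by $0$ outside a large compact subinterval of $\{z>0:S(z)>0\}$, in such a way that
\[
D:=\E v(X)^2\geq t^2\beta/4.
\]
Introduce the finite measure $\rho(dz)=\frac{v(z)^2}{zS(z)}\mu(dz)$ on $(0,\infty)$ and the functions
\[
G(x)=\int(x-z)_+\,\rho(dz),\qquad\Gamma(x)=\int\1_{\{z\leq x\}}\,z\,\rho(dz).
\]
We claim that
\begin{equation}\label{eq.three}
\E\Gamma(X)=D,\qquad\E\Gamma(X)^2\leq2t^2D,\qquad\E G(X)^2\leq11D.
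\end{equation}
The identity is Fubini's theorem. Next,
\[
\E\Gamma(X)^2\leq2\int z\int_{\{z'\geq z\}}v(z')^2\mu(dz')\,\rho(dz)\leq2t^2\int zS(z)\rho(dz)=2t^2D.
\]
Finally, with $\Pi(z)=\E(X-z)_+^2=S(z)\sigma(z)^2$,
\[
\E G(X)^2\leq2\iint_{z\leq z'}\big[\Pi(z')+(z'-z)\E(X-z')_+\big]\rho(dz)\rho(dz').
\]
Since $v(z')\sigma(z')\leq z'$, we have
\[
\Pi(z')\rho(dz')\leq z'\mu(dz'),\qquad\E(X-z')_+\,\rho(dz')\leq v(z')\mu(dz').
\]
Moreover $\E[X\1_{\{X\geq z\}}]\leq S(z)(z+\sigma(z))\leq2zS(z)$ for $\rho$-almost every $z$. Therefore
\[
\|G\|_2^2\leq4D+2\E[v(X)G(X)]\leq4D+2\sqrt D\,\|G\|_2.
\]
As $G$ is Lipschitz, $\|G\|_2$ is finite. Thus $\|G\|_2\leq(1+\sqrt5)\sqrt D$, which proves \eqref{eq.three}.

\medskip
\noindent\emph{The extremal function.} Take $n=\lceil705\,t^2/D\rceil\leq C/\beta$ and $F(x)=\sum_{i\leq n}G(x_i)$. For $x\in\R^n$, the affine function
\[
\ell_x(x')=\sum_i\rho\big((-\infty,x_i]\big)\,x_i'-\sum_i\Gamma(x_i)
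\]
supports $F$ at $x$. We keep only those supporting functions which are very negative at the origin:
\[
\Omega=\Big\{x:\sum_i\Gamma(x_i)\geq nD/2\Big\},\qquad f=\sup_{x\in\Omega}\ell_x.
\]
By \eqref{eq.three} and Chebyshev's inequality, $\mu^n(\Omega^c)\leq8t^2/(nD)\leq8/705$. The function $f$ is convex, nondecreasing and Lipschitz. It satisfies
\[
f\leq F,\qquad f=F\geq0\ \text{ on }\Omega,\qquad f\leq-nD/2\ \text{ on }(-\infty,0]^n.
\]
Let $b=\sqrt{11nD}\geq\sd(F)$. With probability greater than $1/2$ we have $f\geq\max(0,\E F-3b)$. Hence $M_f\geq\max(0,\E F-3b)$, and
\[
s(f)\leq\|(F-\E F+3b)_+\|_2\leq4b.
\]
Our choice of $n$ ensures that $4tb<nD/2$. So $f<M_f-t\,s(f)$ on $(-\infty,0]^n$, a set of measure $e^{-n\Lambda}$. This proves \eqref{eq.goal} and completes the proof of Theorem \ref{thm.main}. \qed

\section{About the variance and the maximum}\label{5}

We first show that a fast lower tail at the scale of the standard deviation makes the two scales equivalent.

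\begin{lem}\label{lem.scales}
Let $\mathcal C$ be a class of nonconstant square integrable random variables, stable under taking the maximum of independent copies. Suppose that
\[
\p\big(Z\leq\E Z-t\sd(Z)\big)\leq\epsilon(t),\quad Z\in\mathcal C,\ t\geq1,
\]
where $\epsilon$ decays faster than every power. Then $\sd(Z)\leq L\,s(Z)$ on $\mathcal C$, for some $L\geq1$ depending only on $\epsilon$.
\end{lem}

\begin{proof}
Normalize $Z$ so that its median is $0$ and $\E Z^2=1$. We need a lower bound on $s=s(Z)$, and may assume $s\leq1/2$. Then $\E Z_-^2\geq3/4$, while the hypothesis bounds $\E Z_-^3$. By H\"older's inequality, $\p(Z\leq-1/2)\geq\delta$ for some $\delta>0$ depending only on $\epsilon$.

Let $Z_k$ be the maximum of $k$ independent copies of $Z$. Since $\p(Z<0)\leq1/2$, we have $\E(Z_k)_-^2\leq2^{1-k}$. Also $\E(Z_k)_+^2\leq ks^2$. If $ks^2\leq2^{1-k}$, then $\|Z_k\|_2\leq2^{1-k/2}$. For $k\geq6$ this implies
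\[
\delta^k\leq\p(Z_k\leq-1/2)\leq\epsilon(2^{k/2-2}-1).
\]
This inequality is false for some $k$ depending only on $\epsilon$. For that $k$, we get $s^2>2^{1-k}/k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.var}]
The argument is the same for both classes of functions. From $|M_f-\E f|\leq\sd(f)$ and $s(f)\leq\sqrt2\sd(f)$, we get $\widetilde\alpha^+(t)\leq\alpha^+(t/2)$ for $t\geq4$. For $1\leq t\leq4$, Cantelli's inequality gives $\widetilde\alpha^+(t)\leq1/2$. The upper bound now follows from Theorem \ref{thm.main} and \eqref{eq.doubling}.

If $I^+(t)/\log t\to\infty$, integrating the bound on $\alpha^+$ shows that $\sd(f)\leq L\,s(f)$ on the whole class, for some $L\geq1$. If $\widetilde\alpha^+$ decays faster than every power, Lemma \ref{lem.scales} gives the same conclusion. In either case
\[
\widetilde\alpha^+(t)\geq\alpha^+(2Lt)\geq e^{-CI^+(t)}.
\]
Together with the upper bound, this proves the remaining assertions.
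\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.max}]
Constants may now depend on $a$. Clearly (i) implies (ii).

Assume (ii), and take $y<x$ as in (iii). Let $S=\p(X\geq x)$ and $n=\lceil1/S\rceil\leq2/S$, and let $Z$ be the maximum of $n$ independent copies of $X$. Then $\p(Z\geq x)>1/2$, so every median of $Z$ is at least $x$. Hence
\[
s(Z)^2\leq n\E(X-x)_+^2\leq2\sigma(x)^2.
\]
Lemma \ref{lem.scales}, applied to the class of maxima, gives $0<\sd(Z)\leq\sqrt2L\sigma(x)$. Put
\[
t=\frac{x-y}{\sqrt2L\sigma(x)}-1.
\]
If $t\geq1$, then $\E Z-t\sd(Z)\geq x-(t+1)\sd(Z)\geq y$. So (ii) yields $ct^a\leq n\Lambda(y)\leq2\Lambda(y)/S$, which gives (iii). If $t<1$, then (iii) follows from $\Lambda(y)\geq S$.

Assume (iii). Since $\p(X\geq q(u))\geq u$ and $a<2$,
\[
\beta_t(y)\leq\int_0^1\min\Big\{1,\frac{C^2}{t^2}\Big(\frac{\Lambda(y)}u\Big)^{2/a}\Big\}du\leq\frac2{2-a}\Big(\frac Ct\Big)^a\Lambda(y).
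\]
Thus $I^+(t)\geq ct^a$, and Corollary \ref{cor.var} gives (i). For the last assertion, apply this argument to both $X$ and $-X$ to obtain $I(t)\geq ct^a$.
\end{proof}

\section{Examples and potential extensions}\label{6}

\begin{proof}[Proof of Corollary \ref{cor.ex}]
1. Passing to a comparable law changes $\sigma$, and then $\beta_t$, by bounded factors. The same is true of $\Lambda$, because $-\log F$ is of the order of $(1-F)\log(e/F)$ on $(0,1)$. Condition \eqref{M} is clearly preserved. So is \eqref{R}, as one sees by applying it twice.

2. Let $\mu$ be log-concave. Then \eqref{M} holds, and log-concavity of the tails gives \eqref{R} with $K=3$. We argue as in \cite{PV2}. For convex $f$, the function $v\mapsto\mu^n(f<v)$ is log-concave \cite{Pre}. It is at most $1/2$ at $M_f$, and at least $3/4$ at $M_f+2s$ for any $s>s(f)$. Hence $\alpha(t)\leq(2/3)^{t/2}$. The lower bound in Theorem \ref{thm.main} then forces $I(t)\geq ct$. By the first item this passes to comparable laws, and Corollary \ref{cor.var} applies.

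3. Here $\sigma(x)\asymp1-x$. For $1/2\leq y<1$ we have $\Lambda(y)\asymp(1-y)^b$ and $\beta_t(y)\asymp(1-y)^b\varphi(t)$, where
\[
\varphi(t)=\int_0^1\min\Big\{1,\frac{(1-u)^2}{t^2u^2}\Big\}u^{b-1}du.
\]
For $0<y<1/2$ we have $\Lambda(y)\geq c$ and $\beta_t(y)\leq C\varphi(t)$. So $I^+\asymp1/\varphi$. The integral is of order $t^{-b}$, $t^{-2}\log(1+t)$ or $t^{-2}$, according as $b<2$, $b=2$ or $b>2$. The rate $I^-$ is obtained by replacing $b$ with $a$, and Corollary \ref{cor.var} concludes.

4. For a geometric law, $\sigma$ is constant on the support, and $\E(X-y)_+^2\leq C\p(X>y)$ for admissible $y$. Thus $I^+(t)\geq ct^2$. For a Poisson law, $\sigma(k)\to0$ and $\Lambda(k-1)\sim\p(X=k)$ as $k\to\infty$. Taking $y=k-1$ in \eqref{eq.rate} gives $I^+\equiv1$.
\end{proof}

\begin{rem}
Condition \eqref{R} enters only in Step 5 of Proposition \ref{prop.step}. It keeps the extrapolated point $\mathbf W$ in the region where slopes are controlled. We do not know whether it can be removed from the second part of Theorem \ref{thm.main}. When $I^+(t)/\log t$ does not tend to infinity, we have determined the order of $-\log\alpha^+$ but not that of $-\log\widetilde\alpha^+$. It would also be interesting to find the analogue of \eqref{eq.rate} for independent random vectors, where the curvature of the boundary of the support should play a role.
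\end{rem}

\end{document}
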